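# Self-Stabilizing Payoff Perturbation for Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies last-iterate convergence in smooth monotone games when the players cannot tell at which round the current game began. The fastest known learning rules follow schedules counted from a common first round, and they lose their rates after a late change of the game. We propose two uncoupled rules in which each player adjusts her perturbation from her own observations. They converge from **every** internal state. After $n$ rounds, the gap of the played strategy profile is $\mathcal O(1/n)$ with full feedback, which is optimal, and $\tilde{\mathcal O}(n^{-1/3})$ with noisy feedback of bounded variance. For a fixed game, these bounds improve the rates $\tilde{\mathcal O}(T^{-1/2})$ and $\tilde{\mathcal O}(T^{-1/10})$ of Adaptively Perturbed Mirror Descent. The second also improves the best previous every-round rate, $\mathcal O(t^{-1/4})$.

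## 1 Introduction

We consider learning a Nash equilibrium in smooth monotone games, a class that contains concave-convex games and zero-sum polymatrix games. Each player observes only the gradient of her own payoff, possibly with noise. The aim is *last-iterate convergence*: the profile actually played should approach equilibrium.

Abe et al. (2024) proposed Adaptively Perturbed Mirror Descent (APMD), which pulls each player toward a periodically replaced *slingshot* strategy. They bounded the gap after $T$ rounds by $\mathcal O(\ln T/\sqrt T)$ with full feedback and $\mathcal O(\ln T/T^{1/10})$ with noisy feedback. Faster rates are known. With full feedback, Accelerated Optimistic Gradient (AOG) attains the optimal $\mathcal O(1/t)$ (Cai and Zheng, 2023). With noisy feedback, the best bound we know that holds at every round is $\mathcal O(t^{-1/4})$ (Kim and Alacaoglu, 2026).

These guarantees assume that the game and the players' schedules start together. Suppose instead that at an unannounced round $s$ the payoffs change, the last player joins, or a period of corrupted feedback ends. We would like the same rates in terms of $n=t-s$. However, the anchoring weight of AOG vanishes as $s$ grows. Over the next $n$ rounds it reduces to optimistic gradient, whose rate $1/\sqrt n$ is tight (Golowich et al., 2020). A rule whose step sizes and anchoring weights both vanish moves only $o(1)$ in those rounds. Restarting would help, but the players have no common signal for when to restart.

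We show that no such signal is needed. Our contributions are as follows.

First, for full feedback, we give a time-invariant rule that stores three vectors per player and has gap $\mathcal O(1/n)$ from every state (Theorem 4.1). It also tracks a drifting game at the optimal order without knowing the drift (Section 5.2).

Second, for noisy feedback, we give a time-invariant rule with gap $\tilde{\mathcal O}(n^{-1/3})$ from every state, simultaneously for all $n\le T$ (Theorem 4.4). The players select their learning rates separately and need not agree on them.

Third, if the players share a round counter, the parameter $T$ can be removed (Theorem 5.1). In the setting of Abe et al. (2024), this gives $\mathbb E[\mathrm{GAP}(\pi^t)]=\tilde{\mathcal O}(t^{-1/3})$ at every round.

The noisy bounds improve the exponent, but they carry very large constants and powers of $\ln T$ and of the number of players. We do not prove a matching lower bound for them.

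## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ of diameter $D_i>0$ and a differentiable payoff $v_i$. The set $\mathcal X=\prod_i\mathcal X_i$ has diameter $D=(\sum_iD_i^2)^{1/2}$. We identify the game with $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$. Every game in this paper is monotone and $L$-smooth:
$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|\qquad(\pi,\pi'\in\mathcal X).$$

**Nash equilibrium and gap function.** The function $\mathrm{GAP}(\pi)=\max_{\tilde\pi\in\mathcal X}\langle V(\pi),\tilde\pi-\pi\rangle$ is nonnegative and vanishes exactly at Nash equilibria. For every $c$ in the normal cone $N_{\mathcal X}(\pi)$, Cauchy–Schwarz gives
$$\mathrm{GAP}(\pi)\le D\,\|V(\pi)-c\|.\tag{1}$$

**Problem setting.** In round $t$, player $i$ chooses $\pi_i^t$ from her internal state, receives one vector $g_i^t$, and updates her state. A guarantee is *self-stabilizing* if it holds for arbitrary states at round $0$. Algorithms 1 and 2 never read the round index. Thus "round $0$" may be any round of a longer play, whatever happened before it.

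With *full feedback*, $g^t=V(\pi^t)$. For *noisy feedback*, let $\mathcal F_t$ be generated by the states at round $0$ and the feedback before round $t$.

**Assumption 2.1.** There are a known $B$ and a possibly unknown $b\ge0$ such that $LD\le B$, $\sup_{\mathcal X}\|V\|\le B$, and, for all $i$ and $t\ge0$,
$$\mathbb E[\|g_i^t\|^2\mid\mathcal F_t]\le B^2,\qquad \|\mathbb E[g^t\mid\mathcal F_t]-V(\pi^t)\|\le bB.$$

Abe et al. (2024) assume $\|V\|\le\zeta$ and zero-mean noise of variance at most $C^2$. This is the case $b=0$, $B=LD+\zeta+C$. We allow $b>0$ because Section 5.1 needs it. Under noisy feedback the players know $N$, $D$ and $B$, and **we rescale so that $D=B=1$**. Gap bounds in the original units are multiplied by $BD$.

**Other notations.** $\Pi_i$ and $\Pi$ are the Euclidean projections onto $\mathcal X_i$ and $\mathcal X$. A symbol without a player index denotes the whole profile.

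## 3 Self-Stabilizing Payoff Perturbation

### 3.1 Closed-Loop Payoff Perturbation

For full feedback, we subtract a perturbation vector $p_i$ from the optimistic gradient step of Popov (1980). This vector is a moving average of the player's own displacements. Its averaging weight is proportional to the current mismatch between the displacement and $p_i$.

> **Algorithm 1** (player $i$, with $\eta=1/(3L)$).
>
> *State:* $z_i^t\in\mathcal X_i$, a vector $p_i^t$ with $\|p_i^t\|\le D_i$, and $g_i^{t-1}\in\mathbb R^{d_i}$.
>
> 1. Play $\pi_i^t=\Pi_i(z_i^t+\eta g_i^{t-1}-p_i^t)$ and receive $g_i^t$.
> 2. Set $z_i^{t+1}=\Pi_i(z_i^t+\eta g_i^t-p_i^t)$ and $u_i^t=z_i^{t+1}-z_i^t-p_i^t$.
> 3. Set $p_i^{t+1}=p_i^t+\alpha_i^tu_i^t$, where $\alpha_i^t=\|u_i^t\|/(8D_i)$.

Since $\alpha_i^t\le1/4$, the vector $p_i^{t+1}$ is a convex combination of $p_i^t$ and $z_i^{t+1}-z_i^t$. Hence $\|p_i\|\le D_i$ is preserved under any feedback.

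### 3.2 Multi-Scale Slingshot Update

For noisy feedback, each player keeps $m+1$ slingshot strategies that forget the past at different speeds. She also keeps a private *level* $j$, which determines her learning rate. Given an integer $T\ge4$, put
$$m=\lceil\log_2(NT)\rceil,\quad \Gamma=10^6m^5,\quad K=\lceil100\sqrt N\,\Gamma\rceil,\quad \mu=12\sqrt N,$$
$$\gamma_\ell=2^{-\ell-2},\qquad \lambda_j=K^{-j},\qquad \eta_j=K^{-2j-31},\qquad M_j=K^{3j+46}.$$

> **Algorithm 2** (player $i$).
>
> *State:* $\sigma_{i,0}^t,\dots,\sigma_{i,m}^t\in\mathcal X_i$, a buffer $g_i^{t-T},\dots,g_i^{t-1}$, and two nonnegative integers, the level $j$ and a counter. Write $\sigma_i^t=\sigma_{i,0}^t$.
>
> 1. *Estimate.* For $1\le h\le T$, let $\mathcal B_h$ be the closed ball of radius $14m/\sqrt h$ around
> $$\bar g_{i,h}^t=\frac1h\sum_{s=t-h}^{t-1}g_i^s\,\mathbb 1\{\|g_i^s\|\le\sqrt h\}.$$
> Let $\mathcal B_0$ be the unit ball. Take the largest $h$ with $\mathcal B_0\cap\dots\cap\mathcal B_h\ne\emptyset$. Let $y_i^t$ be the point of this intersection nearest to $\bar g_{i,h}^t$.
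> 2. *Play* $\pi_i^t=\Pi_i(\sigma_i^t+y_i^t/\mu)$ and receive $g_i^t$. Put $\rho_i^t=\|\pi_i^t-\sigma_i^t\|$.
> 3. *Update the level,* and call the result $j_i^t$.
>    - If $\rho_i^t>\lambda_j$, replace $j$ by $\max\{k:\rho_i^t\le\lambda_k\}$ and reset the counter to $0$.
>    - If $\lambda_{j+4}<\rho_i^t\le\lambda_j$, reset the counter.
>    - If $\rho_i^t\le\lambda_{j+4}$, add one to the counter. If it is then at least $M_j$, *refine*: replace $j$ by $j+1$ and reset the counter.
> 4. *Update the slingshots:*
> $$\sigma_i^{t+1}=\sigma_i^t+\sum_{\ell=1}^m\gamma_\ell(\sigma_{i,\ell}^t-\sigma_i^t)+\eta_{j_i^t}(\pi_i^t-\sigma_i^t),$$
> $$\sigma_{i,\ell}^{t+1}=\sigma_{i,\ell}^t+\gamma_\ell(\sigma_i^t-\sigma_{i,\ell}^t)\qquad(1\le\ell\le m).$$

Step 4 takes convex combinations, so the slingshots stay in $\mathcal X_i$. Step 3 has three immediate properties.

- **(P1)** $\rho_i^t\le\lambda_{j_i^t}$.
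- **(P2)** If player $i$ refines from level $j$ in round $t$, then in every round $s\ge0$ with $t-M_j<s<t$ her level did not change and $\rho_i^s\le\lambda_{j+4}$.
- **(P3)** She cannot have both $j_i^s=j$ and $\rho_i^s\le\lambda_{j+4}$ in $M_j+1$ consecutive rounds.

The projection in Step 2 also yields a normal vector:
$$c_i^t:=y_i^t-\mu(\pi_i^t-\sigma_i^t)\in N_{\mathcal X_i}(\pi_i^t),\qquad\|c_i^t\|\le\|y_i^t\|\le1.\tag{2}$$
The norm bound holds because $\|c_i^t\|/\mu$ is the distance from $\sigma_i^t+y_i^t/\mu$ to $\mathcal X_i$.

## 4 Last-Iterate Convergence Rates

We state each theorem and derive it from lemmas proved in Appendix A.

### 4.1 Full Feedback Setting

Here the game may change in every round. Let $g^t=V^t(\pi^t)$ and $\Delta_t=\sup_{\mathcal X}\|V^t-V^{t-1}\|$, and let $\mathrm{GAP}_t$ be the gap function of $V^t$.

**Theorem 4.1.** *From arbitrary states at round $0$, Algorithm 1 satisfies, for every $n\ge1$,*
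$$\mathrm{GAP}_n(\pi^n)\le\frac{10^5LD^2}{n}+5D\sum_{t=1}^n\Delta_t.$$

For a fixed game this is the optimal order attained by AOG, but it now holds from every starting round at once. Golowich et al. (2020) proved an $\Omega(1/\sqrt n)$ lower bound for time-invariant *linear* rules with bounded memory. Algorithm 1 is time-invariant and has bounded memory, but its third step is nonlinear.

### 4.2 Proof of Theorem 4.1

**(1) A potential without time weights.** For $t\ge1$, let
$$\nu^t=z^{t-1}+\eta g^{t-1}-p^{t-1}-z^t\in N_{\mathcal X}(z^t).$$
For a game $V$, define
$$\Phi_t(V)=\|\eta V(z^t)-p^t-\nu^t\|^2+2\eta^2\|V(z^t)-g^{t-1}\|^2+\|p^t\|^2-\frac1{64}\sum_{i=1}^NH_i^t,$$
where $H_i^t=\|p_i^t\|\langle p_i^t,z_i^t-z_i^0\rangle/D_i$. Note that $|H_i^t|\le\|p_i^t\|^2$.

**Lemma 4.2.** *We have $\Phi_{t+1}(V^t)\le36D^2$ for $t\ge0$. For $t\ge1$,*
$$\Phi_{t+1}(V^t)+\frac{\Phi_{t+1}(V^t)^{3/2}}{2500D}\le\Phi_t(V^t).$$

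**(2) Upper bound on the gap function.**

**Lemma 4.3.** *For $t\ge1$, $\mathrm{GAP}_t(\pi^t)\le\frac{5D}{2\eta}\Phi_t(V^t)^{1/2}$.*

**(3) Solving the recursion.** Put $r_t=\Phi_t(V^{t-1})^{1/2}\le6D$ and $A=6000D$. The triangle inequality gives $\Phi_t(V^t)^{1/2}\le r_t+\sqrt3\eta\Delta_t$. For $0\le r\le6D$ we have $(r+r^2/A)^2\le r^2+r^3/(2500D)$. Lemma 4.2 therefore implies
$$r_{t+1}+r_{t+1}^2/A\le r_t+\sqrt3\eta\Delta_t.$$
Using $r^2/A\ge2r/t-A/t^2$ and multiplying by $t(t+1)$, we obtain
$$(t+1)(t+2)r_{t+1}\le t(t+1)(r_t+\sqrt3\eta\Delta_t)+2A.$$
Summing over $1\le t<n$ gives $r_n\le2A/n+\sqrt3\eta\sum_{t<n}\Delta_t$. Hence $\Phi_n(V^n)^{1/2}\le2A/n+\sqrt3\eta\sum_{t\le n}\Delta_t$, and Lemma 4.3 completes the proof. ∎

### 4.3 Noisy Feedback Setting

**Theorem 4.4.** *Suppose Assumption 2.1 holds. From arbitrary states at round $0$, with probability at least $1-1/T$, Algorithm 2 satisfies*
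$$\mathrm{GAP}(\pi^n)\le\|V(\pi^n)-c^n\|\le K^{19}\big(n^{-1/3}+b\big)\qquad\text{for all }1\le n\le T.$$

Here $K=\mathcal O(\sqrt N\ln^5(NT))$, and the bound does not depend on the dimensions $d_i$. The parameter $T$ bounds only the number of rounds since round $0$, so the earlier play may have any length. By causality, the bound at round $n$ needs Assumption 2.1 only in rounds $0,\dots,n-1$.

### 4.4 Proof of Theorem 4.4

The main difficulty is that the players' learning rates may differ by arbitrary factors and change at different times. Monotonicity then gives no fixed norm in which the dynamics are nonexpansive.

**(1) Stability of the slingshot update.** Let $P$ be the linear part of Step 4:
$$(PX)_0=X_0+\sum_{\ell=1}^m\gamma_\ell(X_\ell-X_0),\qquad(PX)_\ell=X_\ell+\gamma_\ell(X_0-X_\ell).$$
The next lemma holds for any inner product. We will choose one that matches the current learning rates.

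**Lemma 4.5.** *Let $\mathcal S$ be a set of diameter at most $1$ in an inner product space, and let the map $A$ satisfy $\langle A(x)-A(x'),x-x'\rangle\ge0$ on $\mathcal S$. Let $1\le W\le2^m$, and let $X^0,\dots,X^W\in\mathcal S^{m+1}$ satisfy*
$$X^{t+1}=PX^t+\big(\xi^t-A(X_0^{t+1}),0,\dots,0\big),\qquad\|\xi^t\|\le\varepsilon.$$
*Then $\|X_0^W-X_0^{W-1}\|+\|A(X_0^W)\|\le\Gamma(1/W+\varepsilon)$.*

**(2) Convergence to the stationary point of the perturbed game.** As in APMD, let $J(\sigma)$ be the unique equilibrium for the payoffs $v_i(\pi)-\frac\mu2\|\pi_i-\sigma_i\|^2$. It satisfies $J(\sigma)=\Pi(\sigma+V(J(\sigma))/\mu)$. Put $R(\sigma)=\sigma-J(\sigma)$.

Adding the optimality conditions at $\sigma$ and $\sigma'$ gives $\langle R(\sigma)-R(\sigma'),J(\sigma)-J(\sigma')\rangle\ge0$. Hence $J$ and $R$ are $1$-Lipschitz, and $\langle R(\sigma)-R(\sigma'),\sigma-\sigma'\rangle\ge0$. Define
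$$e_t=\|y^t-V(J(\sigma^t))\|/\mu,\qquad\text{so that}\qquad\|\pi^t-J(\sigma^t)\|\le e_t\le1.$$
Write $\mathsf H(j,\tau)$ for the statement that $j_i^t\ge j$ for all $i$ and all $\tau\le t\le T$.

**Lemma 4.6.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds for all $j,\tau\ge0$. If $\mathsf H(j,\tau)$ holds and $b\le\lambda_{j+10}$, then*
$$\|\sigma^t-\sigma^{t-1}\|\le\lambda_{j+9}\quad\text{and}\quad e_t\le\lambda_{j+9}\qquad\text{for }\ \tau+K^{3j+32}\le t\le T.$$

**(3) All players leave the coarsest level and do not return.**

**Lemma 4.7.** *On $\mathcal E$, if $\mathsf H(j,\tau)$ holds and $b\le\lambda_{j+10}$, then $\mathsf H(j+1,\tau+2M_{j+1})$ holds.*

We now work on $\mathcal E$ and put $x=K^{16}(n^{-1/3}+b)$. If $x>1$, the theorem follows from $\|V(\pi^n)-c^n\|\le1+\sqrt N$. Otherwise choose $j\ge0$ with $x\le\lambda_j<Kx$. Then $n\ge K^{3j+48}$ and $b\le\lambda_{j+10}$.

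The statement $\mathsf H(0,0)$ holds for arbitrary states. Since $2(M_1+\dots+M_j)\le3M_j$, repeated use of Lemma 4.7 gives $\mathsf H(j,3M_j)$. Also $n\ge3M_j+K^{3j+32}$. By (2), (P1) and Lemma 4.6,
$$\|V(\pi^n)-c^n\|\le(1+\mu)e_n+\mu\|\pi^n-\sigma^n\|\le13N\lambda_j\le K^3x.$$
Together with (1), this proves the theorem. ∎

## 5 Beyond a Known Horizon and a Fixed Game

### 5.1 Unknown Horizon

Suppose the players share a round counter $t=1,2,\dots$. In epoch $k$, consisting of rounds $2^k\le t<2^{k+1}$, they run Algorithm 2 with $T=2^{k+2}$. The states in epoch $0$ are arbitrary.

A plain restart could lose the accuracy already reached, so each later epoch begins with a warm start. Let $x_i$ be player $i$'s last strategy and $c_i$ its normal vector from (2). She sets every slingshot to $x_i$, fills her buffer with $c_i$, and sets her level and counter to $0$. She then privately simulates $2^k$ rounds with feedback $c_i$. In the simulation her estimate equals $c_i$ and her strategy equals $x_i$, so only the level and counter change.

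**Theorem 5.1.** *Fix $1\le s<t$. Suppose Assumption 2.1 holds with $b=0$ in rounds $s,\dots,t-1$, while the feedback before round $s$ is arbitrary. Then*
$$\mathbb E[\mathrm{GAP}(\pi^t)]\le\frac{5K^{38}}{(t-s)^{1/3}},$$
*where $K=\mathcal O(\sqrt N\ln^5(Nt))$ is the parameter used in round $t$.*

The players know neither $s$ nor a horizon. The proof is in Appendix B.

### 5.2 Drifting Games

Suppose $\Delta_t\le\Delta$ for all $t$, where $0<\Delta\le LD$. Applying Theorem 4.1 to the last $\min\{n,\lceil\sqrt{LD/\Delta}\rceil\}$ rounds gives
$$\mathrm{GAP}_n(\pi^n)=\mathcal O\big(LD^2/n+\sqrt{LD^3\Delta}\big).$$
Algorithm 1 does not use $\Delta$. The next proposition shows that the orders $1/n$ and $\sqrt\Delta$ are both necessary. Part (i) is a known type of bound, and the construction adapts the bilinear chain of Ouyang and Xu (2021).

**Proposition 5.2.** *Fix $n\ge1$ and a deterministic full-feedback algorithm, possibly centralized, for two players whose strategy sets are the unit ball of $\mathbb R^{2n+3}$.*

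*(i) Some fixed $1$-smooth zero-sum game has $\mathrm{GAP}(\pi^n)\ge1/(3(n+1))$.*

*(ii) For each integer $1\le M\le n$, some sequence of $1$-smooth zero-sum games with $\Delta_t\le1/(2M^2)$ has $\mathrm{GAP}_n(\pi^n)\ge1/(3M)$.*

## 6 Related Literature

With full feedback, optimistic gradient has last-iterate rate $\Theta(1/\sqrt t)$ (Golowich et al., 2020; Cai et al., 2022; Gorbunov et al., 2022). Inequality (3) below is a variant of the potential inequalities in the last two papers. The rules of Cai and Zheng (2023) and Abe et al. (2025) reach $\mathcal O(1/t)$ and $\tilde{\mathcal O}(1/T)$ through scheduled anchoring. Suh et al. (2023) and He et al. (2025) choose anchoring weights adaptively, using inner products over all coordinates and a distinguished initial point. State-dependent damping was studied for minimization by Attouch et al. (2023). Algorithm 1 applies that idea to each player separately.

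With noisy feedback, the rate of APMD was improved to $\tilde{\mathcal O}(T^{-1/7})$ by Abe et al. (2025). Anytime rates of $\mathcal O(t^{-1/5})$ followed (see Zheng et al., 2026, and the parallel work discussed by Kim and Alacaoglu, 2026). Kim and Alacaoglu (2026) then obtained $\mathcal O(t^{-1/4})$. Their method is much simpler than Algorithm 2, stores no past feedback, and covers unbounded domains.

Rates near $T^{-1/2}$ are known in two other models. Recursive regularization attains them for one output at a prescribed horizon (Chen and Luo, 2024; Alacaoglu, 2026; Ji et al., 2026; Lee and Kim, 2026). For that output they are faster than ours, but they do not give this bound for the profiles queried along the way. Variance reduction attains them at every iteration if one noise sample can be evaluated at two profiles (Kim and Alacaoglu, 2026; Lee and Kim, 2026). Our feedback model does not allow this.

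Several ingredients of Algorithm 2 have earlier sources. The slingshot perturbation and the stationary point $J(\sigma)$ follow Abe et al. (2024). Anchors of geometrically varying strength appear in Allen-Zhu (2018) and Chen and Luo (2024), and a running-average anchor appears in Savcı (2026). Step 1 is the window selection of Lepski (1990) and Goldenshluger and Nemirovski (1997). Step 3 is a form of hysteresis switching (Morse et al., 1992). The comparison of lags $h$ and $2h$ in Lemma 4.5 is the device behind Marchaud's inequality in approximation theory.

Finally, self-stabilization is due to Dijkstra (1974), and Jaggard et al. (2014) studied it for uncoupled dynamics that reach pure equilibria of finite games. Strongly adaptive regret (Daniely et al., 2015) is the analogous requirement for a single learner. For time-varying games, Zhang et al. (2022) and Anagnostides et al. (2023) bound quantities summed over the rounds, whereas our bounds hold at each round.

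## 7 Conclusion

Uncoupled players can reach gap $\mathcal O(1/n)$ with full feedback and $\tilde{\mathcal O}(n^{-1/3})$ with noisy feedback, where $n$ is the unknown time since the last disturbance. Natural next steps are to reduce the overhead and memory of Algorithm 2 and to treat non-Euclidean perturbations.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.2

Write $V=V^t$, drop the index $t$, and mark index $t+1$ by $+$. Put
$$a=\eta V(z)-p,\quad w=a-\nu,\quad d=\eta(V(z)-g^{t-1}),\quad s=\pi-z,\quad f=z^+-\pi,$$
$$d^+=\eta(V(z^+)-V(\pi)),\qquad\tilde w=\eta V(z^+)-p-\nu^+,\qquad w_i^+=\tilde w_i-\alpha_iu_i.$$
The first two terms of $\Phi_t(V)$ are $\|w\|^2+2\|d\|^2$, and those of $\Phi_{t+1}(V)$ are $\|w^+\|^2+2\|d^+\|^2$. The definitions give
$$\tilde w=s+f+d^+=p+u+d^+,\qquad\|d^+\|\le\|f\|/3.$$

*The optimistic step.* Monotonicity and $\nu^+\in N_{\mathcal X}(z^+)$ give $\langle\tilde w-a,s+f\rangle\le0$. Hence
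$$\|\tilde w\|^2=\|d^+\|^2-\|s+f\|^2+2\langle\tilde w,s+f\rangle\le\|d^+\|^2-\|s+f\|^2+2\langle a,s+f\rangle.$$
Since $\langle\nu,s\rangle\le0$, we have $2\langle a,s\rangle\le\|w\|^2+\|s\|^2$. Since $\pi=\Pi(z+a-d)$, we have $\langle a,f\rangle\le\langle s+d,f\rangle$. Therefore
$$\|\tilde w\|^2\le\|d^+\|^2+\|w\|^2-\|f\|^2+2\langle d,f\rangle.$$
Using $2\langle d,f\rangle\le2\|d\|^2+\|f\|^2/2$ and $\|f\|^2\ge9\|d^+\|^2$, we get
$$\|\tilde w\|^2+\tfrac72\|d^+\|^2\le\|w\|^2+2\|d\|^2.\tag{3}$$

*The perturbation step.* Let $P_i=\|p_i\|$ and $U_i=\|u_i\|$. Since $\alpha_i=U_i/(8D_i)\le1/4$,
$$\|w_i^+\|^2+\|p_i^+\|^2-\|\tilde w_i\|^2-\|p_i\|^2=-2\alpha_i\langle u_i,u_i+d_i^+\rangle+2\alpha_i^2U_i^2\le-\frac{U_i^3}{16D_i}+\frac{\|d_i^+\|^2}4.\tag{4}$$

*The cross term.* We have $z_i^+-z_i=p_i+u_i$ and
$$\big\|\,\|p_i^+\|p_i^+-\|p_i\|p_i\big\|\le(\|p_i^+\|+P_i)\alpha_iU_i\le(2P_i+U_i/4)\alpha_iU_i.$$
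Since $\|z_i^+-z_i^0\|\le D_i$, it follows that
$$D_i(H_i^+-H_i)\ge P_i^3-P_i^2U_i-\tfrac14P_iU_i^2-\tfrac1{32}U_i^3\ge\tfrac12P_i^3-2U_i^3.\tag{5}$$
The last step uses $P^2U\le(P^3+4U^3)/3$ and $PU^2\le(P^3+2U^3)/3$.

Combining (3)–(5) and using $\|d^+\|\le D$,
$$\Phi_t(V)-\Phi_{t+1}(V)\ge\frac54\|d^+\|^2+\sum_i\frac{P_i^3+4U_i^3}{128D_i}\ge\frac1{128}\Big(\frac{\|d^+\|^3}D+\sum_i\frac{P_i^3+U_i^3}{D_i}\Big).$$
Let $Q=\|p\|^2+\|u\|^2+\|d^+\|^2$. Hölder's inequality gives $\sum_kx_k^2\le(\sum_kx_k^3/\delta_k)^{2/3}(\sum_k\delta_k^2)^{1/3}$ for $x_k\ge0$ and $\delta_k>0$. The squares of the denominators in the last bracket sum to $3D^2$, so the bracket is at least $Q^{3/2}/(\sqrt3D)$.

Finally, $w_i^+=p_i+(1-\alpha_i)u_i+d_i^+$ gives $\|w^+\|^2\le3Q$, and $\frac{65}{64}\|p^+\|^2\le2(\|p\|^2+\|u\|^2)$. Thus
$$\Phi_{t+1}(V)\le5Q\le5(1+4+\tfrac19)D^2\le36D^2.$$
This bound does not involve $\nu^t$, so it also holds for $t=0$. Since $128\sqrt3\cdot5^{3/2}<2500$, the lemma follows. ∎

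### A.2 Proof of Lemma 4.3

Keep the notation of A.1. Since $z=\Pi(z+\nu)$, we have $\|s\|\le\|w-d\|$. The vector $c=a-d-s$ lies in $N_{\mathcal X}(\pi)$, and
$$\|\eta V(\pi)-c\|=\|\eta(V(\pi)-V(z))+p+d+s\|\le\tfrac43\|w\|+\tfrac73\|d\|+\|p\|.$$
By Cauchy–Schwarz, this is at most $(\frac{16}9+\frac{49}{18}+\frac{64}{63})^{1/2}\Phi_t(V)^{1/2}\le\frac52\Phi_t(V)^{1/2}$. Now apply (1) with $c/\eta$. ∎

### A.3 Proof of Lemma 4.5

The map $P$ is self-adjoint, and
$$Q(Y):=\langle Y,(I-P)Y\rangle=\sum_{\ell=1}^m\gamma_\ell\|Y_0-Y_\ell\|^2\le\tfrac12\|Y\|^2.$$
Hence $0\preceq P\preceq I$ and $\|PY\|^2\le\|Y\|^2-Q(Y)$.

For powers of two $h\le W$, define
$$\omega_h(t)=\|X^t-X^{t-h}\|,\qquad\kappa_h=\max_{h\le t\le W}\frac{\omega_h(t)}{h(1/t+\varepsilon)}.$$
Put $S=1000m^3$ and $\kappa_*=4mS\sqrt{m+1}$, and recall that $m\ge2$. If the maximum is attained at some $t<4mSh$, then $\kappa_h\le\kappa_*$, because $\omega_h\le\sqrt{m+1}$. This case includes the largest $h$.

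Suppose instead that the maximum is attained at $t\ge4mSh$. Write $h=2^{k-1}$, so that $1\le k\le m$ and $\gamma_k=1/(8h)$. Let
$$Y^s=X^s-X^{s-h},\qquad t_0=t-Sh,\qquad\Omega=\omega_h(t_0)+2\varepsilon Sh.$$

*Energy bound.* Take the inner product of the recursion for $Y^{s+1}$ with $Y^{s+1}$. The assumption on $A$ gives
$$\|Y^{s+1}\|\le\|PY^s\|+2\varepsilon\le\|Y^s\|+2\varepsilon.\tag{6}$$
Thus $\|Y^s\|\le\Omega$ for $t_0\le s\le t$, and $\|Y^{s+1}\|^2\le\|PY^s\|^2+4\varepsilon\Omega$ for $t_0\le s<t$. Telescoping yields
$$q:=\sum_{s=t_0}^{t-1}Q(Y^s)\le\Omega^2+4\varepsilon Sh\,\Omega\le3\Omega^2.$$

*Second differences.* We use $\ell^2$ norms in the time variable $s$. On $t_0\le s<t$, the sequence $Y_0^s-Y_\ell^s$ has norm at most $\sqrt{q/\gamma_\ell}$. Consider $Y_\ell^s-Y_\ell^{s-h}$ on $t_0+h\le s<t$.

- For $\ell\ge k$, it equals $\gamma_\ell\sum_{r=s-h}^{s-1}(Y_0^r-Y_\ell^r)$. Its norm is therefore at most $h\sqrt{\gamma_\ell q}\le\sqrt{hq/8}$.
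- For $0\le\ell<k$, the sequence $Y_\ell-Y_k$ has norm at most $2\sqrt{8hq}$. Comparing with the case $\ell=k$ gives the bound $\sqrt{hq/8}+4\sqrt{8hq}\le12\sqrt{hq}$.

Averaging over the $(S-1)h$ values of $s$, we find one with
$$\|Y^s-Y^{s-h}\|^2\le\frac{432(m+1)\Omega^2}{S-1}\le\frac{\Omega^2}{m^2}.$$

*Comparison of lags.* We have $2Y^s=(X^s-X^{s-2h})+(Y^s-Y^{s-h})$. Together with (6), this gives
$$\omega_h(t)\le\tfrac12\omega_{2h}(s)+\frac{\omega_h(t_0)}{2m}+3\varepsilon Sh.$$
Both $1/s$ and $1/t_0$ are at most $(1+\frac1{2m})/t$. Hence
$$\kappa_h\le\Big(1+\frac1{2m}\Big)\kappa_{2h}+\frac{\kappa_h}m+3S,$$
and so $\kappa_h\le e^{3/m}\kappa_{2h}+6S$. Descending through at most $m$ values of $h$, we obtain $\kappa_1\le e^3(\kappa_*+6mS)$.

Finally, $P$ preserves the sum of the components, so $A(X_0^W)=\xi^{W-1}-\sum_{\ell=0}^m(X_\ell^W-X_\ell^{W-1})$. The quantity in the lemma is thus at most
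$$\varepsilon+(1+\sqrt{m+1})\,\kappa_1(1/W+\varepsilon)\le10^6m^5(1/W+\varepsilon).\qquad∎$$

### A.4 Proof of Lemma 4.6

*The event $\mathcal E$.* We use the Bernstein form of Pinelis (1994, Theorem 3.4). If martingale differences in a Hilbert space have norms at most $a$ and conditional second moments summing to at most $v$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$.

Apply this to the centered truncated vectors in $\bar g_{i,h}^t$, with $a=2\sqrt h$, $v=h$ and $r=6m\sqrt h$. The failure probability is at most $2e^{-3m}$. Truncation changes each conditional mean by at most $1/\sqrt h$. Since $2NT^2e^{-3m}\le1/T$, with probability at least $1-1/T$ we have
$$\Big\|\bar g_{i,h}^t-\frac1h\sum_{s=t-h}^{t-1}\mathbb E[g_i^s\mid\mathcal F_s]\Big\|\le\frac{7m}{\sqrt h}\qquad\text{for all }i\text{ and }1\le h\le t\le T.\tag{7}$$
Let $\mathcal E$ be this event.

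*Speed of the slingshot.* Put $h=K^{2j+20}$ and $t_1=\tau+K^{3j+31}$. By (P1) and $\mathsf H(j,\tau)$, Lemma 4.5 applies to the slingshots with $A=0$, $W=K^{3j+31}$ and $\varepsilon=\sqrt N\eta_j\lambda_j$. For $t_1\le t\le T$, it gives
$$\|\sigma^t-\sigma^{t-1}\|\le2\sqrt N\,\Gamma K^{-3j-31}\le K^{-3j-30}=h^{-3/2}\le\lambda_{j+9}.$$

*Estimation error.* Fix $t_1+h\le t\le T$ and put $\beta=7m/\sqrt h+\max_{t-h\le s<t}e_s\le2$. Since $b\le h^{-1/2}$ and $L\le1$, for $t-h\le s<t$ we have
$$\|\mathbb E[g^s\mid\mathcal F_s]-V(J(\sigma^t))\|\le b+e_s+h\cdot h^{-3/2}\le\beta.$$
Let $h'=\lfloor(7m/\beta)^2\rfloor\in[1,h]$. By (7), the point $V_i(J(\sigma^t))$ lies in all of player $i$'s balls $\mathcal B_0,\dots,\mathcal B_{h'}$. Hence $y_i^t\in\mathcal B_{h'}$, and
$$\|y_i^t-V_i(J(\sigma^t))\|\le28m/\sqrt{h'}\le6\beta.$$
As $\mu=12\sqrt N$, we get $e_t\le\beta/2$. Induction on $k$ now gives $e_t\le7m/\sqrt h+2^{-k}$ for $t_1+kh\le t\le T$.

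Take $k=m$. We have $t_1+mh\le\tau+K^{3j+32}$. Unless the claimed range of $t$ is empty, $h\le T\le2^m$. In that range, therefore, $e_t\le8m/\sqrt h\le\lambda_{j+9}$. ∎

### A.5 Proof of Lemma 4.7

We may assume $\tau+2M_{j+1}\le T$, since otherwise the conclusion is vacuous. Put $\tau'=\tau+K^{3j+32}$ and $W=K^{3j+44}$. Then $M_j=K^2W$ and $1/W=\eta_{j+4}\lambda_{j+5}$.

**Claim.** *Let $\tau'+W\le t\le T$. Suppose that numbers $\eta_{j+4}\le\underline w\le w_i\le\eta_j$ and $\theta\ge\lambda_{j+5}$ satisfy*
$$|\eta_{j_i^s}-w_i|\,\rho_i^s\le\underline w\,\theta\qquad\text{for all }i\text{ and }t-W\le s<t.\tag{8}$$
*Then $\|\pi^t-\sigma^t\|\le K\theta$.*

To prove the claim, use the inner product $\langle x,x'\rangle_w=\sum_i(\underline w/w_i)\langle x_i,x_i'\rangle$. In it, $\mathcal X$ has diameter at most $1$, and $A(\sigma)=(w_iR_i(\sigma))_i$ satisfies the hypothesis of Lemma 4.5. Since $1\le w_i/\underline w\le K^8$,
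$$\underline w\|x\|\le\|(w_ix_i)_i\|_w\le K^4\underline w\|x\|.$$
The last term in the update of $\sigma_i^s$ equals $\xi_i^s-A_i(\sigma^{s+1})$, where
$$\xi_i^s=(\eta_{j_i^s}-w_i)(\pi_i^s-\sigma_i^s)+w_i\big[\pi^s-J(\sigma^s)+R(\sigma^{s+1})-R(\sigma^s)\big]_i.$$
By Lemma 4.6, the bracket has norm at most $2\lambda_{j+9}$. Hence $\|\xi^s\|_w\le\underline w(\sqrt N\theta+2\lambda_{j+5})$. Lemma 4.5, applied to rounds $t-W,\dots,t$, gives $\|R(\sigma^t)\|\le\Gamma(\sqrt N\theta+3\lambda_{j+5})$. Adding $e_t\le\lambda_{j+9}$ yields $\|\pi^t-\sigma^t\|\le5\sqrt N\Gamma\theta\le K\theta$, which proves the claim.

**Step 1: returns to level $j$ cease.** Call round $t>\tau$ a *relapse* if $j_i^{t-1}>j=j_i^t$ for some $i$. This requires $\rho_i^t>\lambda_{j+1}$.

Suppose $t\ge\tau'+W$ and none of the rounds $t-W,\dots,t-1$ is a relapse. Set $w_i=\eta_j$ if $j_i^{t-1}=j$, and $w_i=\eta_{j+1}$ otherwise. We check (8) with $\underline w=\eta_{j+1}$ and $\theta=\lambda_{j+2}$.

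A player of the first kind has had level $j$ throughout these rounds, so her left side in (8) is zero. For a player of the second kind there are three cases.

- If $j_i^s=j+1$, the left side is zero.
- If $j_i^s\ge j+2$, it is at most $\eta_{j+1}\lambda_{j+2}$ by (P1).
- If $j_i^s=j$, she refines from level $j$ fewer than $W\le M_j$ rounds later. By (P2), the left side is at most $\eta_j\lambda_{j+4}=\eta_{j+1}\lambda_{j+2}$.

The claim gives $\|\pi^t-\sigma^t\|\le\lambda_{j+1}$, so round $t$ is not a relapse either. By induction, no later round up to $T$ is a relapse.

Between two relapses of one player she must refine from level $j$. By (P2), they are more than $M_j$ rounds apart. Thus $[\tau',\tau'+M_j)$ contains at most $N$ relapses. Since $M_j\ge(N+1)W+N$, it contains $W$ consecutive rounds without one. Consequently there is no relapse in $[\tau'',T]$, where $\tau''=\tau'+M_j$.

**Step 2: every player leaves level $j$.** Consider the interval $I=[\tau'',\tau''+M_{j+1})$. In $I$, a player refines from level $j$ at most once, by Step 1. She refines from a level above $j$ at most once, by (P2).

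Her truncated level $\min\{j_i^t,j+4\}$ lies in $\{j,\dots,j+4\}$ and increases at most twice, by one each time. It therefore decreases at most six times. So the truncated levels change in at most $8N$ rounds of $I$. Since $M_{j+1}=K^3M_j$, there is a run of $3M_j$ consecutive rounds in $I$ on which they are all constant.

On this run, take $w_i=\eta_{\min\{j_i^t,\,j+4\}}$, $\underline w=\eta_{j+4}$ and $\theta=\lambda_{j+5}$. The left side of (8) vanishes unless $j_i^s\ge j+5$, and in that case (8) follows from (P1). By the claim, $\|\pi^t-\sigma^t\|\le\lambda_{j+4}$ in the last $2M_j$ rounds of the run.

By (P3), no player has level $j$ on the run. By Step 1, none returns to it. Since $\tau''+M_{j+1}\le\tau+2M_{j+1}$, the lemma follows. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $n=t-s$ and $2^k\le t<2^{k+1}$. Since $\mathrm{GAP}\le1$, we may assume $n\ge8$. It suffices to show that $\mathrm{GAP}(\pi^t)\le3K^{38}n^{-1/3}$ with probability at least $1-2/t$.

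If $t-2^k\ge n/2$, apply Theorem 4.4 from round $\max\{s,2^k\}$, which is at least $n/2$ rounds before $t$.

Otherwise $2^k-s>n/2$. Apply Theorem 4.4 in epoch $k-1$, from round $\max\{s,2^{k-1}\}$ to round $2^k-1$. At least $n/4-1\ge n/8$ rounds elapse, and the parameter of that epoch is at most $K$. Hence, with probability at least $1-1/t$, the warm start $(x,c)$ satisfies
$$b:=\|V(x)-c\|\le2K^{19}n^{-1/3}.$$

Condition on the history before epoch $k$. In the $2^k$ simulated rounds the profile is $x$ and the feedback is $c$, with $\|c_i\|\le1$. The simulated rounds, followed by the real rounds $2^k,\dots,t-1$, therefore form a run of $t$ rounds that satisfies Assumption 2.1 with this $b$. Theorem 4.4 gives
$$\mathrm{GAP}(\pi^t)\le K^{19}(t^{-1/3}+b)$$
with conditional probability at least $1-1/t$. Combining the two bounds proves the theorem. ∎

### B.2 Proof of Proposition 5.2

Let $1\le M\le n+1$. Take numbers $\beta_t$ with $\beta_t=0$ for $0\le t\le n-M$ and $\beta_n=1/(2M)$. For orthonormal systems $u_0,\dots,u_M$ and $w_1,\dots,w_M$, put
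$$Z=\frac12\sum_{k=1}^Mw_k(a_ku_{k-1}-u_k)^\top,\qquad a_1=M^{-1/2},\quad a_k=1\ \ (k\ge2).$$
The payoffs in round $t$ are $v_1(x,y)=\beta_t\langle u_0,x\rangle-\langle y,Zx\rangle=-v_2(x,y)$. These games are monotone, and they are $1$-smooth because $\|Z\|\le1$.

We choose the vectors during the play. Give zero feedback through round $n-M$, and then choose $u_0$ orthogonal to all strategies played so far by player 1. After the players move in round $n-M+k$, choose $u_k$ and $w_k$ orthogonal to the earlier vectors of their systems and to all strategies played so far by players 1 and 2, respectively. Dimension $2n+3$ suffices for this. The feedback in that round involves only vectors of index at most $k$, so it agrees with the final $Z$.

Let $(x,y)=\pi^n$. Then
$$\mathrm{GAP}_n(x,y)=\|\beta_nu_0-Z^\top y\|+\|Zx\|-\beta_n\langle u_0,x\rangle.$$
Since $\langle u_M,x\rangle=0$, we have $\sum_k\langle w_k,Zx\rangle=\langle u_0,x\rangle/(2\sqrt M)$. Hence $\|Zx\|\ge\beta_n|\langle u_0,x\rangle|$.

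The vector $u_0+M^{-1/2}\sum_{k\ge1}u_k$ lies in the kernel of $Z$ and has norm $\sqrt2$. Hence $\|\beta_nu_0-Z^\top y\|\ge\beta_n/\sqrt2$, and $\mathrm{GAP}_n(\pi^n)\ge1/(3M)$.

For (i), take $M=n+1$ and constant $\beta_t$. For (ii), take $\beta_t=\max\{0,t-n+M\}/(2M^2)$. ∎
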